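\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb}

\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1:}}{\hfill$\Box$\par\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Meas}{\mathcal{M}^+}
\newcommand{\Cont}{\mathcal{C}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{\bf Shortest chains and exactness of modal occupation measure relaxations for switched systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short, elementary proof that the relaxed optimal control problem for a switched system has the same value as its linear programs (LPs) on occupation measures and on modal occupation measures, and as the dual LP of Hamilton-Jacobi-Bellman (HJB) inequalities. The least cost of reaching a point by approximate Euler steps is capped at a constant and averaged over a small ball. The resulting smooth function satisfies the HJB inequalities exactly, and this closes all the gaps at once. No separation theorem, superposition principle or regularity theory of value functions is needed, and the data need only be continuous. Convergence of the associated hierarchy of linear matrix inequalities (LMIs) follows.
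\end{abstract}

\section{Introduction}

A switched system is steered by selecting, at each time, one of finitely many vector fields. Claeys, Daafouz and Henrion \cite{CDH} replace the nonconvex problem of finding the best selection by an LP with one measure per mode, which they solve through the LMI hierarchy of \cite{LHPT}. Their main theoretical result is that this modal LP is exact: its value equals that of the standard occupation measure LP, hence that of the relaxed control problem, and it also equals the value of a dual LP on HJB subsolutions. In \cite{CDH}, the two measure LPs are compared by means of the Radon-Nikod\'ym theorem, and the duality gap is closed by an infinite-dimensional conic duality theorem. The difficult step, which leads from measures back to trajectories, is quoted from Vinter and Lewis \cite{VL,Vinter}, whose arguments rest on convex separation.

Two other families of methods are available for that step. The first works on measures. By the superposition principle \cite[Ch.~8]{AGS}, \cite{Bernard}, every admissible measure is a mixture of trajectories; see \cite[Lem.~1]{AKR} for a recent application. The deduction is brief, but the difficulty sits in the principle itself, and the dual LP must still be treated separately.

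The second family works on functions, and is the closest to this paper. It produces smooth subsolutions by regularizing a value function, see \cite{FV}. Its most efficient tool is Krylov's shaking of the coefficients \cite{Krylov,BJ}, in which the problem is perturbed first so that a convolution of its value function is a true subsolution. This was applied to occupation measure LPs in \cite{BGQ}. The method is designed for Lipschitz data on the whole space, and state or terminal constraints call for a further approximation.

We keep the idea of perturbing before averaging, but apply it to a shortest path problem on finite chains instead of a control problem. The chains are a variant of the pseudo-orbits of Conley \cite{Conley}. A related sequence of enlargement, smoothing and passage to a limit curve is used by Bernard and Suhr \cite{BS} to construct Lyapunov functions of cone fields.

\subsection*{Organization of the paper}

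The four problems and the theorem are stated in \S\ref{sec:lp}, together with the easy inequalities. The remaining inequality is proved in \S\ref{sec:chains}. Convergence of the LMI hierarchy is deduced in \S\ref{sec:lmi}. Two extensions and two small examples are given in \S\ref{sec:ext} and \S\ref{sec:ex}.

\subsection*{Contributions}

The contribution is the proof, and specifically the construction in Lemma~\ref{lem:sub}. Theorem~\ref{th:main} contains Theorems 1, 2 and 3 and Lemma 2 of \cite{CDH}, including the part quoted there from \cite{VL,Vinter}. It does without the Lipschitz hypothesis of \cite{CDH} and covers infeasible problems. Apart from calculus and integration, its proof uses only the Arzel\`a-Ascoli theorem and weak sequential compactness of balls in $L^2$.

\subsection*{Preliminaries}

For a compact set $K$, we write $\Meas(K)$ for the finite non-negative Borel measures on $K$, and $\langle\varphi,\mu\rangle$ for $\int\varphi\,\diff\mu$. The open Euclidean ball of center $z$ and radius $\eps$ is $B(z,\eps)$. The unit vectors of $\R^m$ form the set $U=\{e_1,\ldots,e_m\}$, whose convex hull $\mathrm{conv}\,U$ is the unit simplex. The infimum of the empty set is $+\infty$.

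\section{Weak linear programs}
\label{sec:lp}

\subsection{Problem statement}

\begin{assumption}\label{as:cont}
A horizon $T>0$, a compact set $X\subset\R^n$ and points $x_0,x_T\in X$ are fixed. On $K:=[0,T]\times X$, the dynamics $f_j:K\to\R^n$ and the Lagrangians $l_j:K\to\R$ of the modes $j=1,\ldots,m$ are continuous.
\end{assumption}

It is convenient to treat time as a state, so we set
\[
z:=(t,x),\qquad a:=(0,x_0),\qquad b:=(T,x_T),\qquad F_j:=(1,f_j).
\]
A Young measure on the finite set $U$ is a measurable vector of weights $u(t)\in\mathrm{conv}\,U$, which leads to the following definition.

\begin{definition}[Relaxed arc]
A relaxed arc consists of a continuous curve $z:[0,T]\to K$ and a measurable control $u:[0,T]\to\mathrm{conv}\,U$ such that $z(T)=b$ and
\begin{equation}\label{eq:arc}
z(t)=a+\int_0^t\sum_{j=1}^m u_j(s)F_j(z(s))\,\diff s,\qquad t\in[0,T].
\end{equation}
\end{definition}

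Equation \eqref{eq:arc} says that $z(t)=(t,x(t))$, with $x(0)=x_0$ and $\dot x=\sum_j u_jf_j(t,x)$ almost everywhere. The strong problem is
\begin{equation}\label{eq:strong}
p_S^*=\inf\left\{\int_0^T\sum_{j=1}^m u_j(t)\,l_j(z(t))\,\diff t\;:\;(z,u)\text{ is a relaxed arc}\right\}.
\end{equation}

\subsection{Occupation measures and primal LPs}

The standard occupation measure LP is
\begin{equation}\label{eq:weak}
\begin{array}{rcll}
p_W^*&=&\inf&\big\langle\sum_j u_jl_j,\mu\big\rangle\\[3pt]
&&\mathrm{s.t.}&\big\langle\frac{\partial v}{\partial t}+\frac{\partial v}{\partial x}\cdot\sum_j u_jf_j,\mu\big\rangle=v(b)-v(a),\quad\forall v\in\Cont^1(\R^{n+1}),\\[3pt]
&&&\mu\in\Meas(K\times U),
\end{array}
\end{equation}
and the modal LP of \cite{CDH} is
\begin{equation}\label{eq:modal}
\begin{array}{rcll}
p^*&=&\inf&\sum_j\langle l_j,\mu_j\rangle\\[3pt]
&&\mathrm{s.t.}&\sum_j\langle\nabla v\cdot F_j,\mu_j\rangle=v(b)-v(a),\quad\forall v\in\Cont^1(\R^{n+1}),\\[3pt]
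&&&\mu_1,\ldots,\mu_m\in\Meas(K).
\end{array}
\end{equation}
Here $\nabla$ is the gradient in $z$, so that $\nabla v\cdot F_j=\frac{\partial v}{\partial t}+\frac{\partial v}{\partial x}\cdot f_j$.

\subsection{HJB inequalities and dual LP}

The dual problem is
\begin{equation}\label{eq:dual}
\begin{array}{rcll}
d^*&=&\sup&v(b)-v(a)\\[3pt]
&&\mathrm{s.t.}&\nabla v\cdot F_j\leq l_j\ \text{ on }K,\quad j=1,\ldots,m,\\[3pt]
&&&v\in\Cont^1(\R^{n+1}).
\end{array}
\end{equation}
Its admissible functions are called subsolutions. We can now state the result.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:cont},
\[
p_S^*=p_W^*=p^*=d^*\ \in\ \R\cup\{+\infty\}.
\]
If this value is finite, the infima in \eqref{eq:strong}, \eqref{eq:weak} and \eqref{eq:modal} are attained.
\end{theorem}

One direction comes directly from the definitions.

\begin{lemma}\label{lem:easy}
Every relaxed arc yields admissible points of \eqref{eq:weak} and \eqref{eq:modal} with the same cost, and
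\[
d^*\leq p^*=p_W^*\leq p_S^*.
\]
\end{lemma}

\begin{proof}
The set $K\times U$ is the disjoint union of the $m$ copies $K\times\{e_j\}$ of $K$. A measure $\mu$ on it is therefore a list of $m$ measures $\mu_j$ on $K$. On the $j$-th copy, the integrands of \eqref{eq:weak} are $l_j$ and $\nabla v\cdot F_j$. Hence \eqref{eq:weak} and \eqref{eq:modal} are the same LP.

Given a relaxed arc, define $\mu_j$ by $\langle\varphi,\mu_j\rangle=\int_0^T u_j(t)\varphi(z(t))\,\diff t$. These measures have the cost of the arc, and they are admissible by the chain rule for $t\mapsto v(z(t))$. Thus $p^*\leq p_S^*$.

Finally, if $v$ is a subsolution and $(\mu_j)$ is admissible, then $v(b)-v(a)=\sum_j\langle\nabla v\cdot F_j,\mu_j\rangle\leq\sum_j\langle l_j,\mu_j\rangle$. Thus $d^*\leq p^*$.
\end{proof}

\section{Shortest chains}
\label{sec:chains}

This section proves the missing inequality $p_S^*\leq d^*$, by comparing both sides with the cost of the following finite objects.

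\begin{definition}[Chain]\label{def:chain}
Let $\eps>0$. A step from a point $z\in\R^{n+1}$ is given by a mode $j$, a duration $h\in(0,\eps)$ and a sample point $y\in K$ with $|y-z|<\eps$. The step leads to $z+hF_j(y)$ and costs $h\,l_j(y)$.

An $\eps$-chain starts at a point of $B(a,\eps)$ and makes finitely many consecutive steps, possibly none. Its cost is the sum of the costs of its steps. It is complete if it ends in $B(b,\eps)$.
\end{definition}

The vertices of a chain may lie outside $K$, but the data are evaluated only at the sample points, which lie in $K$.

\subsection{Construction of a subsolution}

Any lower bound on the cost of complete chains is certified by a smooth function.

\begin{lemma}\label{lem:sub}
Suppose that all $l_j\geq0$, and let $\eps>0$ and $0\leq M<\infty$. If every complete $\eps$-chain costs at least $M$, then there is a subsolution $v\in\Cont^\infty(\R^{n+1})$ with $v(a)=0$ and $v(b)=M$. In particular, $d^*\geq M$.
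\end{lemma}

\begin{proof}
For $z\in\R^{n+1}$, let
\[
w(z):=\min\big\{M,\ \inf\{\text{costs of the $\eps$-chains ending at }z\}\big\}.
\]
Then $0\leq w\leq M$. Chains with no step give $w=0$ on $B(a,\eps)$, and the hypothesis gives $w=M$ on $B(b,\eps)$. If all vertices of a chain are translated by a sufficiently small vector, while its modes, durations and sample points are kept, the result is a chain of the same cost. Hence the sets $\{w<c\}$ are open, and $w$ is Borel measurable.

Let $y\in K$, $|\xi|<\eps$ and $0<h<\eps$, and fix a mode $j$. Any chain ending at $y+\xi$ can be continued by the step $(j,h,y)$. Therefore
\begin{equation}\label{eq:bellman}
w\big(y+\xi+hF_j(y)\big)\leq w(y+\xi)+h\,l_j(y).
\end{equation}
(If $w(y+\xi)=M$, this holds simply because $w\leq M$ and $l_j\geq0$.)

Take a smooth probability density $\rho$ with compact support in $B(0,\eps)$, and set
\[
v(z):=\int w(z+\xi)\,\rho(\xi)\,\diff\xi .
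\]
Then $v$ is smooth, $v(a)=0$ and $v(b)=M$. Integrating \eqref{eq:bellman} against $\rho$ gives
\[
v\big(y+hF_j(y)\big)-v(y)\leq h\,l_j(y).
\]
Divide by $h$ and let $h\downarrow0$ to obtain $\nabla v(y)\cdot F_j(y)\leq l_j(y)$.
\end{proof}

\subsection{Trajectory extraction}

As $\eps\to0$, complete chains accumulate on relaxed arcs. This is the classical compactness argument for Euler polygons, which we give in full.

\begin{lemma}\label{lem:limit}
Let $\eps_k\to0$, and for each $k$ let a complete $\eps_k$-chain of cost $c_k$ be given. Then a subsequence of $(c_k)$ converges to the cost of a relaxed arc.
\end{lemma}

\begin{proof}
Denote the steps of the $k$-th chain by $(j_i,h_i,y_i)$. The first component of each $F_j$ is $1$, so $|\sum_ih_i-T|<2\eps_k$. Thus $\lambda_k:=\sum_ih_i/T$ tends to $1$, and we may assume it positive. Divide $[0,T]$ into consecutive intervals of lengths $h_i/\lambda_k$. On the $i$-th interval, let $y^k:=y_i$ and $u^k:=e_{j_i}$, and let $z^k$ run affinely along the $i$-th step. Then
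\begin{equation}\label{eq:polygon}
\begin{aligned}
z^k(t)&=z^k(0)+\lambda_k\int_0^t\sum_j u_j^k\,F_j(y^k)\,\diff s,\\
c_k&=\lambda_k\int_0^T\sum_j u_j^k\,l_j(y^k)\,\diff s,
\end{aligned}
\end{equation}
and $|z^k-y^k|\leq(1+C)\eps_k$, where $C:=\max_j\max_K|F_j|$.

The curves $z^k$ are $\lambda_kC$-Lipschitz, with $z^k(0)\to a$ and $z^k(T)\to b$. Along a subsequence, $z^k\to z$ uniformly and $u^k\to u$ weakly in $L^2$. Then $y^k\to z$ uniformly too, so $z$ takes its values in $K$. Weak limits preserve the conditions $u_j\geq0$ and $\sum_ju_j=1$ almost everywhere. For $\varphi$ continuous on $K$ we have $\varphi(y^k)\to\varphi(z)$ uniformly, and hence
\[
\int_0^tu_j^k\,\varphi(y^k)\,\diff s\ \longrightarrow\ \int_0^tu_j\,\varphi(z)\,\diff s,\qquad t\in[0,T].
\]
Passing to the limit in \eqref{eq:polygon} shows that $(z,u)$ is a relaxed arc of cost $\lim c_k$.
\end{proof}

\subsection{Absence of gaps}

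\begin{proof}[Proof of Theorem~\ref{th:main}]
Adding a constant $c$ to all $l_j$ adds $cT$ to the four values: use the test function $v=t$ in \eqref{eq:weak} and \eqref{eq:modal}, and replace $v$ by $v+ct$ in \eqref{eq:dual}. So we may assume that all $l_j\geq0$. Then $v=0$ is a subsolution, and $d^*\geq0$. If $d^*=+\infty$, Lemma~\ref{lem:easy} gives the result.

Let $d^*$ be finite. For each $\eps>0$, some complete $\eps$-chain costs less than $d^*+\eps$, for otherwise Lemma~\ref{lem:sub} would give $d^*\geq d^*+\eps$. By Lemma~\ref{lem:limit}, some relaxed arc costs at most $d^*$. By Lemma~\ref{lem:easy}, the four values are equal, and this arc and its measures are optimal.
\end{proof}

\begin{remark}
The test space is written $\Cont^1(K)$ in \cite{CDH}. Its exact meaning for an irregular set $K$ does not affect the theorem. Lemma~\ref{lem:easy} needs only the chain rule along arcs, and Lemma~\ref{lem:sub} produces functions that are smooth on all of $\R^{n+1}$.
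\end{remark}

\begin{remark}
To prove Theorem~\ref{th:main} by smoothing an ordinary value function, one would extend the data beyond $K$, penalize the state and terminal constraints, derive regularity of the penalized value function from Gronwall's lemma, mollify its HJB inequality, and remove the penalty by compactness. Only the convolution and the compactness argument remain here. Sampling in $K$ replaces both the extension and the state penalty, and the cap $M$ replaces the terminal penalty. No differential equation is solved to define $w$. Moreover, neither the displacement $hF_j(y)$ nor the cost $h\,l_j(y)$ in \eqref{eq:bellman} depends on $\xi$. This is why averaging creates no error term and requires no continuity of $w$.
\end{remark}

\section{LMI relaxations}
\label{sec:lmi}

This section deduces the convergence statements \cite[Th.~4 and 5]{CDH}, under the same additional hypothesis.

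\begin{assumption}\label{as:poly}
The $f_j$ and $l_j$ are polynomial, and $K=\{z:g_i(z)\geq0,\ i=1,\ldots,n_K\}$ for polynomials $g_i$, one of which is $R^2-|z|^2$ for some $R>0$.
\end{assumption}

Put $g_0:=1$. Let $Q_d$ be the cone of polynomials $\sum_{i=0}^{n_K}g_is_i$, where each $s_i$ is a sum of squares (SOS) and $\deg g_is_i\leq2d$. As in \cite{CDH}, the algebraic ingredient is Putinar's theorem \cite{Putinar}: \emph{for $K$ as in Assumption~\ref{as:poly}, every polynomial that is strictly positive on $K$ belongs to $Q_d$ for all large $d$.} It is used only in this section.

Let $2d$ be at least the degree of all the data. Let $V_d$ be the span of the monomials $v$ such that $\deg(\nabla v\cdot F_j)\leq2d$ for every $j$. The moment relaxation of order $d$ is
\begin{equation}\label{eq:moment}
\begin{array}{rcll}
p_d^*&=&\inf&\sum_jL_j(l_j)\\[3pt]
&&\mathrm{s.t.}&\sum_jL_j(\nabla v\cdot F_j)=v(b)-v(a),\quad\forall v\in V_d,\\[3pt]
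&&&L_j\geq0\text{ on }Q_d,\quad j=1,\ldots,m,
\end{array}
\end{equation}
where the $L_j$ are linear functionals on polynomials of degree at most $2d$. The last line says that the moment and localizing matrices are positive semidefinite. Let $p_\infty^*$ be the value of \eqref{eq:moment} with all degree bounds removed. The SOS problem of order $d$ is
\[
q_d^*=\sup\big\{v(b)-v(a)\;:\;v\in V_d,\ \ l_j-\nabla v\cdot F_j\in Q_d,\ \ j=1,\ldots,m\big\}.
\]

\begin{corollary}
Under Assumptions~\ref{as:cont} and~\ref{as:poly}, the sequences $p_d^*$ and $q_d^*$ are non-decreasing and both converge to $p_\infty^*=p^*=p_S^*$.
\end{corollary}

\begin{proof}
The sets $V_d$ and $Q_d$ grow with $d$, which gives monotonicity. Applying $L_j$ to $l_j-\nabla v\cdot F_j$ and summing over $j$ gives $q_d^*\leq p_d^*$. Restriction of functionals gives $p_d^*\leq p_\infty^*$, and integration against admissible measures gives $p_\infty^*\leq p^*$.

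Fix a real number $r<p^*$. By Theorem~\ref{th:main}, there is a subsolution $v$ with $v(b)-v(a)>r$. Replacing $v$ by $v-\delta t$ for small $\delta>0$ preserves this inequality and makes all HJB inequalities strict on $K$. Polynomials are $\Cont^1$-dense on a box containing $K$, so we may take $v$ polynomial. For large $d$ we then have $v\in V_d$ and, by Putinar's theorem, $l_j-\nabla v\cdot F_j\in Q_d$ for all $j$. Hence $q_d^*>r$.
\end{proof}

\section{Extensions}
\label{sec:ext}

\subsection{The admissible set}

Since Theorem~\ref{th:main} allows arbitrary continuous Lagrangians, it also yields the structural result of \cite{Vinter} in the present setting: the admissible set of \eqref{eq:modal} is the weak-$*$ closed convex hull of the modal measures of relaxed arcs. Indeed, the admissible set is closed and convex, so it contains this hull. If the hull is empty, then $p^*=p_S^*=+\infty$ and the admissible set is empty too. Otherwise, an admissible point outside the hull could be strictly separated from it by some continuous $(l_1,\ldots,l_m)$, and for these Lagrangians we would have $p^*<p_S^*$.

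\subsection{General control sets}

Let the mode be replaced by a control $\sigma$ in a compact metric space $\Sigma$, with $f$ and $l$ continuous on $K\times\Sigma$, and let the LP be posed on $\Meas(K\times\Sigma)$. The inequalities of Lemma~\ref{lem:easy} and the proof of Lemma~\ref{lem:sub} are unchanged. In Lemma~\ref{lem:limit}, take a weak-$*$ limit of the measures $\delta_{\sigma^k(s)}(\diff\sigma)\,\diff s$ in place of the weak limit of $u^k$. Its time marginal is Lebesgue measure, so it disintegrates into a Young measure, and integrals over $[0,t]\times\Sigma$ still converge. Thus the strong, weak and dual values agree in this case as well.

\section{Examples}
\label{sec:ex}

\subsection{A constraint set without interior}

Take $X=\{0\}\subset\R$, $f_1=-1$, $f_2=1$, $l_1=0$ and $l_2=2$. No ordinary switching signal keeps the state in $X$. Complete $\eps$-chains nevertheless exist, since they may zigzag around $K$. Their limit is the only relaxed arc, which has $u=(\frac12,\frac12)$ and cost $T$. The subsolution $v=t+x$ certifies this value.

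\subsection{An infeasible problem}

Take $X=[0,1]$, $x_0=0$, $x_T=1$, and a single mode with $f_1=0$ and $l_1=0$. Steps do not change $x$, so for $\eps<\frac12$ there is no complete chain, and Lemma~\ref{lem:sub} applies with every $M>0$. On $K$, the function $w$ is discontinuous: it equals $0$ for $x<\eps$ and $M$ for $x\geq\eps$. Its average is nonetheless a smooth subsolution with $v(b)-v(a)=M$, so that $d^*=+\infty$.

\end{document}
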